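# Volume-discounting Brokerage with Distance-based Migration: A Subpolynomial Ratio and Superpolylogarithmic Lower Bounds for Single-site Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A broker that pools machine learning (ML) jobs to earn volume discounts must decide, slot by slot, where each job runs. Earlier guarantees for this problem charge a flat fee for a move. We study the case in which a move is charged by distance. There are at most $N$ jobs and at most $N$ uncapacitated data centers. Each job occupies one data center at a time, and distances form a metric of aspect ratio $\Delta$. For all monotone subadditive prices, we give a randomized online algorithm with competitive ratio $(\log N)^{O(1)}\,2^{O(\sqrt{\log\Delta\,\log\log N})}$ against an oblivious adversary. For fixed $\delta\in(0,1)$ and $\log N\le\Delta\le2^{(\log N)^{1-\delta}}$, the exponent is optimal up to a constant factor, even with unlimited computation. We also settle the offline problem for jobs of equal size and submodular prices. Its best polynomial-time approximation ratio is $2^{\Theta(\sqrt{\log L\,\log\log L})}$, where $L$ is the product of the numbers of jobs, data centers and slots, unless NP has randomized quasi-polynomial-time algorithms. This hardness holds even when the data centers lie on a line. The lower bounds use prices that never change, with a discount tier whose marginal price is zero.

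**Index Terms**—Geo-distributed Machine Learning; Online Placement; Volume Discounts; Metrical Task Systems; Hardness of Approximation

## 1 Introduction

Cloud providers lower their unit prices for customers who buy more. Li, Zhou, Jiao, Wu, Deng and Li [1] proposed a broker that exploits this by placing the ML jobs of many users together in geo-distributed data centers (DCs). Their online algorithm combines regularization with dependent rounding. Its stated competitive ratio depends on prices, worker capacities and data volumes.

Their model charges for training data and parameter updates according to the pair of DCs involved. Relocation is treated differently. Deploying a job at a new DC costs a flat fee, and a relocated parameter server copies its model from the old DC at no further charge. For large models this transfer matters. A recent study estimates that moving the checkpoints of one fine-tuning job costs about 10 dollars from the US to Europe, and about 40 dollars from Asia to the US [2].

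This paper asks: *how close to the optimal cost can a broker come when it faces both volume discounts and migration costs that grow with distance?*

Each feature alone is benign. With linear prices, the jobs are independent metrical task systems, and the ratio is $O(\log^2R)$ for $R$ DCs [3]. With a flat migration fee and shared opening costs, logarithmic ratios are known [4], [5]. One would therefore expect a polylogarithmic ratio for the combination. We show that this is false, and we find the correct order of the exponent. Throughout, each job runs in one DC at a time, DCs have no capacity limit, and $N$ bounds both the number $n$ of jobs and $R$.

*First*, we give an online algorithm with competitive ratio
$$(\log N)^{O(1)}\cdot2^{O(\sqrt{\log\Delta\,\log\log N})},$$
where $\Delta$ is the largest distance between DCs divided by the smallest (Theorem 2). It handles all monotone subadditive prices, and its ratio does not depend on prices or data volumes. The best such bound that we know from earlier work is $O(n\log^2R)$, obtained by treating each job separately.

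*Second*, we prove that every randomized online algorithm has ratio $2^{\Omega(\sqrt{\log\Delta\,\log\log N})}$ when $\log N\le\Delta\le2^{(\log N)^{1-\delta}}$, for any fixed $\delta\in(0,1)$ (Theorem 4). No complexity assumption is needed. Prices are fixed in advance, and the only unknown is which jobs have data to train on in each slot. For DCs on a line with $\Delta\le N$, the optimal ratio is $2^{(\log N)^{1/2+o(1)}}$.

*Last*, we show that an efficient broker faces a similar loss even if it knows the future. Consider jobs of equal size, submodular prices and $T$ slots, and put $L=nRT$. We give a polynomial-time $2^{O(\sqrt{\log L\,\log\log L})}$-approximation (Theorem 3). Unless NP has randomized quasi-polynomial-time algorithms, this is optimal up to the constant in the exponent, even on a line (Theorem 5).

Both lower bounds come from one composition argument, which shows that the losses at different distance scales multiply. They are asymptotic, and they use a deep discount: beyond a threshold, further usage of one resource is free.

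Sec. 2 discusses earlier work, and Sec. 3 defines the problem. Secs. 4 and 5 give the fractional algorithm and its rounding. Sec. 6 proves the lower bounds, and Sec. 7 concludes.

## 2 Related Work

**Volume Discounts and Shared Costs.** In a single slot, placement under volume discounts is facility location with submodular facility costs. Svitkina and Tardos [6] give a logarithmic approximation for it. Chekuri and Ene [7] obtain one by applying Kleinberg–Tardos rounding [8] to the Lovász extension, and we use the same relaxation. Li *et al.* [1] add time and a flat deployment fee. They also let one job span several DCs, which our algorithms do not cover.

**Dynamic Facility Location.** Eisenstat *et al.* [4] charge a flat fee when a client changes facility, and give an $O(\log nT)$-approximation for arbitrary connection costs. An *et al.* [9] obtain a constant for metric connection costs and per-slot opening costs. Fotakis *et al.* [5] give an $O(\log R+\log n)$-competitive online algorithm. These works round with exponential clocks (see also [10]), as we do. In none of them does the switching fee depend on the two facilities.

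**Metrical Task Systems and Regularization.** For one job, our problem is a metrical task system, whose worst-case randomized ratio is $\Theta(\log^2R)$ [3], [11]. Our fractional algorithm follows the regularization method of Buchbinder *et al.* [12]. It uses the multiscale entropy of Bubeck *et al.* [3] in discrete steps, in the spirit of [13]. Sec. 4 adapts these known ideas to jobs that share a bill.

**Lower Bound Techniques.** Reductions from label cover to covering problems go back to [14], [15], and recursive composition gives polylogarithmic hardness for group Steiner tree [16]. Recent unconditional lower bounds for randomized online set cover [17], [18] concern irrevocable purchases, whereas a broker may revise every decision. Our construction uses three standard tools: decoding Reed–Muller codes along lines (see [19]), the second-moment proof of the Johnson bound, and the expansion of random Cayley graphs [20].

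## 3 Models and Formulation

### 3.1 Broker Service Model and Notations

A broker runs $n$ jobs in $R\ge2$ DCs for $T$ slots. The DCs carry a metric $d$. In slot $t$, the workers and the parameter server of job $i$ are all in DC $\sigma_t(i)$, where its model is kept even while the job is idle. The initial placement $\sigma_0$ is given. We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

**TABLE 1: Notation**

| Symbol | Meaning |
|---|---|
| $n,R,T$ | numbers of jobs, DCs and slots |
| $N$ | an upper bound on $n$, $R$ and $16$ |
| $L$ | $nRT$, assumed to be at least $16$ |
| $\Delta$ | largest distance divided by smallest distance between distinct DCs |
| $w_i>0$ | size of job $i$, that is, its migration cost per unit distance |
| $f_r^t(S)$ | bill for hosting the set $S$ of jobs in DC $r$ in slot $t$ |

### 3.2 Cost Structure

**1) Service costs.** The broker pays
$$C_1=\sum_{t}\sum_{r}f_r^t\big(\sigma_t^{-1}(r)\big).$$
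Every bill $f$ satisfies $f(\emptyset)=0$, is monotone, and is subadditive: $f(S\cup S')\le f(S)+f(S')$. The main example is
$$f_r^t(S)=\sum_{i\in S}a_{i,r}^t+\sum_kF_k^r\Big(\sum_{i\in S}h_{i,k}^t\Big).\tag{1}$$
Here $a_{i,r}^t\ge0$ is the cost of bringing the data of job $i$ to $r$, and $h_{i,k}^t\ge0$ is its demand for resource $k$. Each tariff $F_k^r$ is concave and nondecreasing with $F_k^r(0)=0$, as in [1]. Such bills are submodular.

**2) Migration costs.** The broker also pays
$$C_2=\sum_t\sum_iw_i\,d\big(\sigma_{t-1}(i),\sigma_t(i)\big).$$

### 3.3 Cost Minimization Problem

The goal is to minimize $C_1+C_2$, and OPT denotes the minimum. An online algorithm sees the bills of slot $t$ and then chooses $\sigma_t$. It is $\alpha$-competitive if, on every input fixed in advance, its expected cost is at most $\alpha\cdot\mathrm{OPT}$ plus a term independent of the input sequence. Our algorithm needs no additive term, and our lower bounds allow one.

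The lower bounds use only *on/off instances*. In these, all $w_i=1$, there is a fixed price $a>0$, and each DC has a fixed set $E_r$ of eligible jobs. Slot $t$ reveals the set $I_t$ of active jobs, and
$$f_r^t(S)=a\cdot\mathbf 1[S\cap I_t\ne\emptyset]+a\cdot\big|(S\cap I_t)\setminus E_r\big|.\tag{2}$$
This is (1) with one resource, the two-tier tariff $F(h)=a\min\{h,1\}$, and a fixed access cost of $0$ or $a$ for each pair of an active job and a DC.

### 3.4 Algorithmic Idea

- **Step 1**: We replace the metric by a random tree of height $D$, whose edge lengths grow by a factor $\tau$ per level. This loses $O(\tau\log R)$. We then compute a fractional placement online.
- **Step 2**: We round one level at a time, with the same random clocks for all jobs and slots. This loses $(\log N)^{O(1)}$ per level.

Since $D\approx\log\Delta/\log\tau$, the total loss $\tau(\log N)^{O(D)}$ is balanced at $\log\tau\approx\sqrt{\log\Delta\,\log\log N}$. Sec. 6 shows that this compounding over levels cannot be avoided.

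## 4 An Online Fractional Algorithm

### 4.1 Decomposing to One-shot Problems

For a bill $f$, define
$$\hat f(x)=\max\Big\{\langle z,x\rangle:\ z\in\mathbb R_+^n,\ \sum_{i\in S}z_i\le f(S)\text{ for all }S\Big\}.\tag{3}$$
This function is convex, monotone and positively homogeneous. Its subgradients are the maximizers $z$. For submodular $f$ and $x\ge0$, it is the Lovász extension, and the greedy algorithm finds a maximizer in polynomial time.

**Lemma 1.** *For every $S$, we have $f(S)\le(1+\ln n)\hat f(\mathbf 1_S)$.*

*Proof.* By linear programming duality, $\hat f(\mathbf 1_S)$ is the least cost of a fractional cover of $S$, where a set $S'$ costs $f(S')$. Some integral cover costs at most $1+\ln n$ times as much [21]. By monotonicity and subadditivity, every integral cover costs at least $f(S)$. □

Rescale the distances and sizes so that the smallest distance is $1$. Fix $\tau\ge2$ and put $D=\lceil\log_\tau\Delta\rceil+1$.

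**Lemma 2.** *One can sample in polynomial time a rooted tree whose leaves are the DCs, all at depth $D$, as follows. The edge above a node $u$ of height $k$ has length $\ell_u=\tau^k$. The tree metric $d'$ satisfies $d'\ge d$ and $\mathbb E\,d'\le O(\tau\log R)\,d$.*

*Proof.* By [22], one can sample an ultrametric that dominates $d$ and has expected stretch $O(\log R)$. Cap its values at $\Delta$ and round the nonzero ones up to powers of $\tau$. For $k\ge1$, let the nodes of height $k$ be the classes of DCs at mutual distance at most $\tau^{k-1}$. Two DCs at rounded distance $\tau^k$ then have tree distance between $2\tau^k$ and $4\tau^k$. □

A fractional placement $x$ gives each job $i$ a probability distribution over the leaves. Let $x_{i,u}$ be its mass below node $u$. Put
$$\bar x_{i,u}=x_{i,u}+|u|/R,$$
where $|u|$ is the number of leaves below $u$. The fractional costs are
$$\hat C_1=\sum_{t,r}\hat f_r^t(x^t_{\cdot,r}),\qquad\hat C_2=\sum_{t,i}w_i\sum_{u\ne\mathrm{root}}\ell_u\,|x^t_{i,u}-x^{t-1}_{i,u}|.$$

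**Algorithm 1** (fractional placement). Let $x^0$ be the placement $\sigma_0$. In slot $t$, let $x^t$ be a fractional placement minimizing
$$\sum_r\hat f_r^t(x_{\cdot,r})+\sum_iw_i\sum_{u\ne\mathrm{root}}\ell_u\Big(\bar x_{i,u}\ln\frac{\bar x_{i,u}}{\bar x^{t-1}_{i,u}}-\bar x_{i,u}\Big).\tag{4}$$

This is a convex program in $nR$ variables. As in [1], [12], we take it to be solved exactly.

### 4.2 Competitive Ratio Analysis

**Theorem 1.** *Let $\sigma^*$ be any placement sequence starting at $\sigma_0$. Let $C_1^*$ be its service cost and $C_2^*$ its migration cost in the metric $d'$. Then Algorithm 1 satisfies*
$$\hat C_1+\hat C_2\le(4D+2)\big(C_1^*+\ln(R+1)\,C_2^*\big).$$

*Proof.* Define
$$p^t_{i,u}=w_i\sum_v\ell_v\ln\big(\bar x^t_{i,v}/\bar x^{t-1}_{i,v}\big),$$
where $v$ ranges over the non-root nodes on the path from the root to $u$, including $u$. At a leaf, this is the partial derivative of the regularizer in (4). By optimality, there are maximizers $z^t_{\cdot,r}$ in (3) for $\hat f_r^t(x^t_{\cdot,r})$, and numbers $\lambda_i^t$, such that
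$$z^t_{i,r}+p^t_{i,r}\ge\lambda_i^t,\quad\text{with equality if }x^t_{i,r}>0.\tag{5}$$

**Step 1: We bound the fractional cost by the multipliers.** Fix $i$ and $t$, drop these indices, and write $x'$ for the previous distribution.

We claim that $p_u\le\lambda$ for all $u$. Suppose that $u$ is the root or that $x_u>x'_u$. Every internal node $v$ with $x_v>0$ and $x_v\ge x'_v$ has a child with the same two properties. So we can descend from $u$ to a leaf $r$ with $x_r>0$ without decreasing $p$. Then $p_u\le p_r=\lambda-z_r\le\lambda$. At every other node, $p$ is at most its value at the parent. The claim follows by induction from the root.

Let $\Psi_k=\sum_u\bar x_u(\lambda-p_u)$, summed over the nodes of height $k$. Then $\Psi_D=2\lambda$. Since $\bar x$ is additive over children,
$$\Psi_{k+1}-\Psi_k=w\tau^k\sum_{u\text{ of height }k}\bar x_u\ln(\bar x_u/\bar x'_u)\ge0.$$
The inequality holds because $\bar x$ and $\bar x'$ both sum to $2$ on each level. Hence $\Psi_k\le2\lambda$ for all $k$.

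By (5), $\sum_rz_rx_r=\sum_rx_r(\lambda-p_r)\le\Psi_0\le2\lambda$. On each level, the increases and decreases of $x$ have equal totals. Using $a-b\le a\ln(a/b)$, the migration cost at height $k$ is therefore at most
$$2\sum_{u:\,x_u>x'_u}\bar x_u\big(p_u-p_{\mathrm{parent}(u)}\big)\le2\Psi_{k+1}\le4\lambda.$$
Summing over levels, jobs and slots gives $\hat C_1+\hat C_2\le(4D+2)\sum_{i,t}\lambda_i^t$.

**Step 2: We bound the multipliers.** Apply (5) at $r=\sigma_t^*(i)$ and sum over $i$ and $t$. By (3), the $z$ terms sum to at most $C_1^*$.

For the $p$ terms, fix a job $i$, a non-root node $u$, and a maximal interval $[t_1,t_2]\subseteq[T]$ during which $\sigma^*$ keeps $i$ below $u$. The contributions of $u$ telescope to
$$w_i\ell_u\ln\big(\bar x^{t_2}_{i,u}/\bar x^{t_1-1}_{i,u}\big)\le w_i\ell_u\ln(R+1).$$
If $t_1=1$ and $\sigma_0(i)$ lies below $u$, the left side is nonpositive. Otherwise $\sigma^*$ pays $w_i\ell_u$ to enter $u$ in slot $t_1$. So the $p$ terms sum to at most $\ln(R+1)\,C_2^*$. □

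## 5 A Randomized Dependent Rounding Algorithm

### 5.1 Algorithm Design

**Algorithm 2** (rounding). Before the first slot, draw an independent exponential variable $X_v$ of rate $1$ for each non-root node $v$. In each slot, given $x$, do the following for every job $i$.

1. For each internal node $u$ and each child $v$, set $\pi_{i,v}=x_{i,v}/x_{i,u}$. If $x_{i,u}=0$, use the uniform distribution on the children.
2. Set $\pi^-_{i,v}=\max\{\pi_{i,v}-1/(2R),\,0\}$.
3. At each internal node, let $i$ *choose* the child $v$ that minimizes $X_v/\pi^-_{i,v}$.
4. Place $i$ at the leaf reached by following its choices from the root.

The values $\pi^-_{i,v}$ sum to at least $1/2$ over the children of a node. Thus $i$ chooses $v$ with probability at most $2\pi_{i,v}$. Rounding $x^0$ gives $\sigma_0$.

### 5.2 Integrality Gap Analysis

Let $\Lambda=1+4(1+\ln n)\ln(2R)$.

**Lemma 3.** $\mathbb E\,C_1\le(1+\ln n)\,\Lambda^D\,\hat C_1$.

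*Proof.* Fix a slot. For a non-root node $v$, let $\theta_v$ be the least $\pi_{i,v}$ among the jobs that choose $v$, whether or not they reach its parent. Set $\theta_v=\infty$ if there are none. Always $\theta_v>1/(2R)$.

Fix $s\le1/4$. For a job with $\pi_{i,v}\le s$, let $Y_i$ be the minimum of $X_{v'}/\pi^-_{i,v'}$ over the siblings $v'\ne v$. It is exponential with rate at least $1/4$, and these variables are jointly independent of $X_v$. Moreover,
$$\mathbb E\max_iY_i\le\int_0^\infty\min\{1,ne^{-y/4}\}\,dy=4(1+\ln n).$$
If such a job chooses $v$, then $X_v\le s\max_iY_i$. Therefore $\Pr[\theta_v\le s]\le4(1+\ln n)s$, and this bound is trivial for $s>1/4$. It follows that
$$\mathbb E[1/\theta_v]\le1+\int_1^{2R}\frac{4(1+\ln n)}{y}\,dy=\Lambda.$$

Let $S$ be the set of jobs placed at leaf $r$. Each $i\in S$ has $x_{i,r}=\prod_v\pi_{i,v}\ge\prod_v\theta_v$, with products over the $D$ non-root nodes on the path to $r$. By monotonicity and homogeneity,
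$$\hat f_r^t(\mathbf 1_S)\le\hat f_r^t(x_{\cdot,r})\prod_v\frac1{\theta_v}.$$
The factors depend on disjoint sets of clocks, so they are independent. Take expectations and apply Lemma 1. □

**Lemma 4.** $\mathbb E\,C_2\le2^{D+3}\,\hat C_2$.

*Proof.* Fix a job, and let $x$ and $x'$ be its distributions in two consecutive slots. Fix an internal node $u$. For a child $v$, let $m_v$ and $M_v$ be the smaller and the larger of its two values of $\pi^-$.

The job chooses $v$ in both slots if $X_v/m_v<X_{v'}/M_{v'}$ for all siblings $v'$. This event has probability at least $m_v/\sum_{v'}M_{v'}$, where the sum is over all children of $u$. So the two choices at $u$ differ with probability at most
$$\frac{\sum_v(M_v-m_v)}{\sum_vM_v}\le2\sum_v|\pi_v-\pi'_v|.$$
The walk for $x$ reaches $u$ with probability at most $2^{D-1}x_u$, independently of these choices. Also,
$$x_u(\pi_v-\pi'_v)=(x_v-x'_v)+(x'_u-x_u)\pi'_v,$$
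which gives $x_u\sum_v|\pi_v-\pi'_v|\le2\sum_v|x_v-x'_v|$.

Hence the two walks separate at $u$ with probability at most $2^{D+1}\sum_v|x_v-x'_v|$. In that case the job moves a distance of at most $4\ell_v$, where $v$ is any child of $u$. Sum over nodes, jobs and slots. □

### 5.3 Analysis for the Complete Algorithm

**Theorem 2.** *For arbitrary job sizes and monotone subadditive bills, there is a randomized online algorithm with expected cost at most*
$$(\log N)^{O(1)}\cdot2^{O(\sqrt{\log\Delta\,\log\log N})}\cdot\mathrm{OPT}.$$

*Proof.* Sample the tree and run Algorithms 1 and 2. By Lemmas 2–4 and Theorem 1, the ratio is at most
$$\big((1+\ln n)\Lambda^D+2^{D+3}\big)(4D+2)\cdot O(\tau\log^2R)=\tau(\log N)^{O(D)}.$$
Take $\log\tau=1+\lceil\sqrt{\log\Delta\,\log\log N}\rceil$. Then $D\le2+\sqrt{\log\Delta/\log\log N}$. □

When $\Delta\ge\log N$, the first factor is absorbed by the second. Offline, the dependence on $\Delta$ can be removed.

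**Theorem 3.** *Suppose that the jobs have equal size and that the bills are monotone submodular functions given by value oracles. Then the offline problem has a randomized polynomial-time $2^{O(\sqrt{\log L\,\log\log L})}$-approximation on every metric.*

*Proof.* Scale so that $w_i=1$. Solve the problem for each job alone by dynamic programming, and let $Z$ be the sum of these $n$ optima. Running the $n$ schedules together costs at most $Z$, and monotonicity gives $Z\le n\cdot\mathrm{OPT}$. We may assume $Z>0$.

Replace each nonzero distance $d(r,r')$ by $\min\{d(r,r'),Z\}+Z/(n^2T)$. This is a metric with aspect ratio at most $n^2T+1$. A schedule makes at most $nT$ moves, so the optimum at most doubles.

Sample the tree for this metric, with $\tau$ as in Theorem 2. Minimize $\hat C_1+\hat C_2$ over all slots at once. This is a linear program with a polynomial-time separation oracle. Its value is at most the cost of Algorithm 1, so rounding it by Algorithm 2 gives the ratio of Theorem 2 in the new metric.

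If the result has new cost below $Z$, it uses no capped distance, so its true cost is no larger. Otherwise output the $n$ separate schedules. In both cases the output costs at most the new cost of the rounded solution. □

## 6 Lower Bounds

We build a game with $D$ distance scales. A player who knows a hidden coloring saves a factor of order $g$ at every scale. The coloring is hidden by a code in the online bound, and by an NP-hard problem in the offline bound.

Notation other than that of Sec. 3 is local to this section. Fix integers $g\ge2^{10}$ and $D\ge1$, and put
$$\mathcal Q=\{0,1\}^g,\quad q=2^g,\quad\varepsilon=q^{-2},\quad b=q^4,\quad K=(g/32)^D\ge g^{D/2}.$$
We write $\operatorname{avg}$ for a uniform average.

### 6.1 Test Systems and Teams

A *test system* has a finite set $V$ of variables and a random sequence of $\rho\ge g^D$ rounds. Each round is a list of $B$ tests. A test $e$ consists of a scope $V_e\subseteq V$, a nonempty set of *allowed colorings* $\chi:V_e\to\mathcal Q$, and a seed $\omega_e\in[W]$. Here
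$$W=\lceil8b^2\ln(8b^2n_0)\rceil,\qquad n_0=(gqb|V|)^D.$$
We require two regularity conditions.

- **(T1)** All scopes have equal size, and each variable lies in exactly $c$ scopes of each round.
- **(T2)** Condition on the earlier rounds. If $e$ is a uniform test of the next round and $v$ is uniform in $V_e$, then $(v,\omega_e)$ is uniform on $V\times[W]$.

The system is *complete* if, in every outcome, a single coloring $\chi^*:V\to\mathcal Q$ restricts to an allowed coloring on all tests.

For $A:V\to[0,1]$ and $Y\subseteq\mathcal Q$, call a test $e$ *biased for $(A,Y)$* if some allowed $\chi$ satisfies
$$\operatorname*{avg}_{v\in V_e}A(v)\Big(\mathbf 1[\chi(v)\in Y]-\frac{|Y|}q\Big)>\varepsilon.$$
The system is *sound* if, given the earlier rounds and any fixed $(A,Y)$, a uniform test of the next round is biased with probability at most $\varepsilon$.

The *size* $\Phi$ of the system is the maximum of $q$, $|V|$, $\rho B$, the number of possible tests, and the largest number of allowed colorings of a test.

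We also need to divide jobs into teams that sample every fixed set well. Let $J$ be a cyclic group of order at most $n_0$. Draw independent uniform shifts $s_{\omega,y}\in J$ for $\omega\in[W]$ and $y\in[b]$. Each seed $\omega$ partitions $J\times[b]$ into the *teams*
$$\{(i+s_{\omega,y},\,y):y\in[b]\},\qquad i\in J.$$
We call $i$ the *role* of the team and of its members.

**Lemma 5.** *With probability at least $1-1/(100n_0)$, the following holds for every $Z\subseteq J\times[b]$. If $Z$ has density $\beta$ overall, and density $\beta_{\omega,i}$ in the team of role $i$ under seed $\omega$, then*
$$\operatorname*{avg}_{\omega,i}|\beta_{\omega,i}-\beta|\le2/q^2.$$

*Proof.* Consider the event that $|\operatorname{avg}_\omega\psi(s_{\omega,y}-s_{\omega,y'})|\le1/b$ for all nontrivial characters $\psi$ and all $y\ne y'$. Apply Hoeffding's inequality to the real and imaginary parts. The event fails with probability at most $4n_0b^2e^{-W/(4b^2)}\le1/(100n_0)$.

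Assume that it holds. Let $h_y$ be the function $\mathbf 1_Z(\cdot,y)$ minus its mean. Then $\beta_{\omega,i}-\beta=\operatorname{avg}_yh_y(i+s_{\omega,y})$. For $y\ne y'$, Fourier expansion and Cauchy–Schwarz give
$$\Big|\operatorname*{avg}_{\omega,i}h_y(i+s_{\omega,y})\,h_{y'}(i+s_{\omega,y'})\Big|\le\frac1b.$$
The terms with $y=y'$ contribute at most another $1/b$ to the mean square. So $\operatorname{avg}(\beta_{\omega,i}-\beta)^2\le2/b=2/q^4$. □

We use one set of shifts at each of the $D$ levels below. All of them satisfy Lemma 5 with probability at least $0.99$. Fix shifts that do.

### 6.2 A Recursive Covering Game

A *game* has a set of jobs, a metric space of locations, and a random sequence of requests of fixed length. A request specifies the active jobs and a list of *offers*. An offer $(x,O)$ is a location $x$ together with a set $O$ of active jobs.

A *strategy* is deterministic and online, and it chooses the initial locations for free. After seeing a request, it may move jobs and may discard jobs permanently. It must then buy offers so that every active, undiscarded job belongs to a bought offer at its own location. We measure three quantities:

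- $\mathrm{Serv}$, the average number of offers bought per request;
- $\mathrm{Move}$, the total distance traveled divided by the number of jobs;
- $\mathrm{Kept}$, the fraction of jobs never discarded.

Fix a test system and put $\tau=2\rho c$. The game $G_0$ has one job, one location and one request. The job is active, and the single offer contains it. For $1\le k\le D$, the game $G_k$ is defined as follows.

**Locations.** The set of locations is $X_k=\mathcal Q\times X_{k-1}$. The first coordinate is the *cluster*. Locations in different clusters are at distance $\tau^k$. Within a cluster, distances are those of $X_{k-1}$.

**Groups.** A *group* is a pair $\gamma=(j,\bar u)\in\Gamma=[g]\times\mathcal Q$, and $j$ is its *scale*. Let $U_\gamma$ be the set of the $2^j$ clusters that agree with $\bar u$ in the first $g-j$ bits. Let $\kappa_\gamma:\mathcal Q\to U_\gamma$ send a color to the cluster in $U_\gamma$ with the same last $j$ bits.

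**Jobs.** The set of jobs is $J_k=\Gamma\times V\times J_{k-1}\times[b]$, so $|J_D|=n_0$. The jobs with a given $(\gamma,v)$ form a *pool*. We identify $J_{k-1}$ with a cyclic group, so that each seed divides every pool into teams with roles in $J_{k-1}$.

**Requests.** Run the test system. For each test $e$ in order, draw an independent request sequence of $G_{k-1}$, called the *subgame* of $e$. Lift each of its requests as follows, using the roles given by $\omega_e$.

- A job in pool $(\gamma,v)$ is active if $v\in V_e$ and its role is active.
- For each cluster $u$, allowed coloring $\chi$ and offer $(x,O)$, there is an offer at $(u,x)$. It contains the active jobs with $\kappa_\gamma(\chi(v))=u$ and role in $O$.

By induction, every active job belongs to some offer.

Here is the reason for the gap. A player who knows $\chi^*$ needs one coloring in each of the $q$ clusters. Any other player needs about $2^j$ colorings in a cluster that serves a group of scale $j$. At each scale, the sets $U_\gamma$ partition the clusters into $q/2^j$ blocks. So each of the $g$ scales costs this player about $q$. The teams ensure that splitting a pool does not help, because each substantial part still contains nearly all roles.

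**Lemma 6.** *Suppose that the test system is complete. In every outcome of $G_k$, one can select at most $q^k$ offers per request and assign each active job to a selected offer containing it, with the following property. From any starting location, each job visits its assigned offers at total cost at most $2\tau^k$, where a visit costs the distance traveled plus $1$.*

*Proof.* The case $k=0$ is clear. For $k\ge1$, lift the selected offers of each subgame to all $q$ clusters, using the coloring $\chi^*$. A job in pool $(\gamma,v)$ moves once to cluster $\kappa_\gamma(\chi^*(v))$. It then follows its role in each of the $\rho c$ subgames whose scope contains $v$. Its cost is at most $\tau^k+\rho c\cdot2\tau^{k-1}=2\tau^k$. □

The next lemma is the core of both lower bounds.

**Lemma 7.** *Suppose that the test system is sound. Put $\alpha_k=(gq/32)^k$ and $\mu_k=\rho\tau^k/8^k$. Every strategy for $G_k$ satisfies*
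$$\mathbb E\,\mathrm{Kept}\le\frac12+\frac{\mathbb E\,\mathrm{Serv}}{\alpha_k}+\frac{\mathbb E\,\mathrm{Move}}{\mu_k}.\tag{6}$$

*Proof.* For $k=0$ we have $\mathrm{Kept}\le\mathrm{Serv}$. Let $k\ge1$, and fix a strategy and a round. Condition on the earlier rounds and their subgames. The subgames are independent of the tests, so (T2) and soundness still apply.

Let $\mathrm{Serv}'$ and $\mathrm{Move}'$ be the two cost measures restricted to this round. Let $\mathrm{Disc}'$ be the fraction of jobs discarded during the round. Let $\mathrm{Kept}'$ be the fraction not yet discarded when it starts.

Let $A_{\gamma,u}(v)$ be the fraction of pool $(\gamma,v)$ that is undiscarded and in cluster $u$ at the start of the round, rounded down to a multiple of $1/b$. These functions are fixed by the conditioning, and $\sum_uA_{\gamma,u}(v)\le1$.

**Step 1: We extract strategies for the subgames.** Take a test $e$ of the round, a group $\gamma$, a variable $v\in V_e$, a cluster $u$, and an integer $1\le l\le bA_{\gamma,u}(v)$. These data define a strategy for the subgame of $e$, which we call a *copy*.

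For each role, consider the undiscarded members of its team in pool $(\gamma,v)$ that were in $u$ at the start of the round. The $l$-th of them, in a fixed order, *represents* the role. The role follows the location of its representative within $u$. It is discarded at once if it has no representative. Otherwise it is discarded as soon as its representative has been discarded or has left $u$ during this round.

Whenever the given strategy buys an offer lifted from $u$, $\chi$ and $(x,O)$ with $\kappa_\gamma(\chi(v))=u$, the copy buys $(x,O)$. This covers all its active, undiscarded roles. Given the tests of the round and the earlier subgames, the copy is thus a strategy for $G_{k-1}$, and the induction hypothesis applies to it.

For a quantity $Z$ attached to copies, write
$$\langle Z\rangle=\mathbb E\Big[\operatorname*{avg}_e\ \operatorname*{avg}_\gamma\ \operatorname*{avg}_{v\in V_e}\ \frac1b\sum_{u,l}Z\Big].$$
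By (T1), each copy has weight $|J_{k-1}|/(c|J_k|)$ in this expression. We claim that
$$\langle1\rangle\ge\mathrm{Kept}'-\frac qb,\qquad\langle\mathrm{Move}\rangle\le\frac{\mathbb E\,\mathrm{Move}'}c,\tag{7}$$
$$\langle1-\mathrm{Kept}\rangle\le\frac2q+\mathbb E\,\mathrm{Disc}'+\frac{\mathbb E\,\mathrm{Move}'}{\tau^k}.\tag{8}$$

The first bound in (7) holds because rounding loses at most $1/b$ per cluster. The second holds because each move belongs to at most one copy.

For (8), first count the roles without a representative. Suppose that a fraction $\beta'$ of a team started the round undiscarded in $u$. Its role then lacks a representative for $b\max\{A_{\gamma,u}(v)-\beta',0\}$ values of $l$. By (T2) and Lemma 5, such roles contribute at most $2/q^2$ per cluster, and $2/q$ in total.

Every other discarded role has a representative that was discarded or changed cluster in this round. A job is a representative in at most $c$ copies, and changing cluster requires distance $\tau^k$. This proves (8).

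**Step 2: We set aside two kinds of copies.** Call a copy *biased* if $e$ is biased for $(A_{\gamma,u},\kappa_\gamma^{-1}(u))$. Soundness gives
$$\langle\mathbf 1_{\mathrm{biased}}\rangle\le q\varepsilon=1/q.\tag{9}$$

Consider the average number of offers bought in cluster $u$ per request of the subgame of $e$. Let $\nu(e,u)$ be its expectation given the tests of the round. Then
$$\mathbb E\Big[\operatorname*{avg}_e\sum_u\nu(e,u)\Big]=\mathbb E\,\mathrm{Serv}'.$$
For a group $\gamma$ of scale $j$, call the pair $(e,\gamma)$ and all its copies *costly* if
$$\nu(e,u)\ge2^j\alpha_{k-1}/16\quad\text{for some }u\in U_\gamma.$$
A cluster lies in $U_\gamma$ for exactly $2^j$ groups of scale $j$. Summing a geometric series, cluster $u$ makes at most $32\nu(e,u)/\alpha_{k-1}$ groups costly for $e$. There are $gq$ groups, and $\sum_uA_{\gamma,u}\le1$. Hence
$$\langle\mathbf 1_{\mathrm{costly}}\rangle\le\frac{32\,\mathbb E\,\mathrm{Serv}'}{gq\,\alpha_{k-1}}=\frac{\mathbb E\,\mathrm{Serv}'}{\alpha_k}.\tag{10}$$

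**Step 3: The remaining copies buy few offers.** Call a copy *good* if it is neither biased nor costly. Given the tests of the round, this depends only on $(e,\gamma,u)$.

Fix a good triple, and let $j$ be the scale of $\gamma$. If $u\notin U_\gamma$, its copies buy nothing. Otherwise $\kappa_\gamma^{-1}(u)$ has density $2^{-j}$. Put $\bar A_u=\operatorname{avg}_{v\in V_e}A_{\gamma,u}(v)$. Since the test is not biased, every allowed $\chi$ satisfies
$$\operatorname*{avg}_{v\in V_e}A_{\gamma,u}(v)\,\mathbf 1[\kappa_\gamma(\chi(v))=u]\le2^{-j}\bar A_u+\varepsilon.$$
Sum this over the offers bought in $u$. Given the tests, the expectation of $\operatorname{avg}_v\frac1b\sum_l\mathrm{Serv}$ is then at most
$$(2^{-j}\bar A_u+\varepsilon)\,\nu(e,u)\le(\bar A_u+q\varepsilon)\,\frac{\alpha_{k-1}}{16}.$$
Summing over $u$ and using $q^2\varepsilon=1$ gives $\langle\mathbf 1_{\mathrm{good}}\,\mathrm{Serv}\rangle\le\alpha_{k-1}/8$.

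Given the tests, the induction hypothesis says that each copy satisfies
$$\frac12\le\mathbb E\Big[1-\mathrm{Kept}+\frac{\mathrm{Serv}}{\alpha_{k-1}}+\frac{\mathrm{Move}}{\mu_{k-1}}\Big].$$
Summing over the good copies, with their weights, yields
$$\langle\mathbf 1_{\mathrm{good}}\rangle\le2\langle1-\mathrm{Kept}\rangle+\frac14+\frac{2\langle\mathrm{Move}\rangle}{\mu_{k-1}}.\tag{11}$$

**Step 4: We average over the rounds.** Combining (7)–(11),
$$\mathrm{Kept}'\le\frac14+\frac6q+2\,\mathbb E\,\mathrm{Disc}'+\frac{\mathbb E\,\mathrm{Serv}'}{\alpha_k}+2\Big(\frac1{\tau^k}+\frac1{c\mu_{k-1}}\Big)\mathbb E\,\mathrm{Move}'.$$
Remove the conditioning and average over the $\rho$ rounds. Always $\mathrm{Kept}\le\mathrm{Kept}'$. The averages of $\mathrm{Serv}'$ and $\mathrm{Move}'$ are $\mathrm{Serv}$ and $\mathrm{Move}/\rho$, and that of $\mathrm{Disc}'$ is at most $1/\rho$. Finally, $6/q+2/\rho\le1/4$, and $\tau=2\rho c$ gives
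$$\frac2\rho\Big(\frac1{\tau^k}+\frac1{c\mu_{k-1}}\Big)=\frac{2+4\cdot8^{k-1}}{\rho\tau^k}\le\frac1{\mu_k}.$$
This proves (6). □

We have $\alpha_D=Kq^D$ and $\mu_D\ge K\tau^D$. So, for a sound system, every strategy for $G_D$ that discards nothing satisfies
$$\mathbb E\big[\mathrm{Serv}/q^D+\mathrm{Move}/\tau^D\big]\ge K/2.\tag{12}$$

### 6.3 From the Game to Fixed Prices

The offers of the game change with time. We now simulate them by DCs whose prices and eligible sets are fixed.

**Lemma 8.** *A test system of size $\Phi$ yields an on/off instance with random active sets and $n,R,T,\Delta\le\Phi^{O(D)}$, together with a number $M>0$. The metric can be chosen in either of two ways:*

- *a metric with $\Delta\le\tau^D+1$, in which case we put $\eta=1$;*
- *if $\tau\ge4q$, a subset of the line, in which case we put $\eta=2q$.*

*From every initial placement, the following hold.*

*(a) If the system is complete, then $\mathrm{OPT}\le3\eta M$ in every outcome.*

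*(b) If the system is sound, then every deterministic online algorithm has expected cost at least $KM/2$.*

*Proof.* Let $T_0=(\rho B)^D$ be the number of requests in $G_D$. A request is determined by one test per level, so there are at most $\Phi^D$ possible requests. Each has at most $\Phi^{2D}$ offers. Let $P$ be the least prime with
$$P\ge\max\{\Phi^D,\ n_0+2T_0q^D\}.$$
Give each possible request its own slope in the affine plane $\mathbb F_P^2$.

The jobs are the pairs $(i,z)\in J_D\times\mathbb F_P^2$. For each possible request, each line $\lambda$ of its slope, and each of its offers $(x,O)$, create a DC $r$. It *belongs to* $\lambda$, has location $x_r=x$, and has $E_r=O\times\lambda$.

A request with active set $I$ becomes $P$ slots, one for each line $\lambda$ of its slope, with active set $I\times\lambda$. Set
$$M=\tau^Dn_0P^2,\qquad a=\frac{M}{q^DT_0P}.$$

Write $\operatorname{dist}$ for the metric of $X_D$. We choose $d$ so that, for $r\ne r'$,
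$$\operatorname{dist}(x_r,x_{r'})\le d(r,r')\le\eta\big(\operatorname{dist}(x_r,x_{r'})+1\big).$$
For the first option, take $d=\operatorname{dist}+1$.

For the line, read $x_r=(u_D,\dots,u_1)$ as integers in $[0,q-1]$, and put DC $r\in[R]$ at the point $2\sum_ku_k\tau^k+r/R$. Suppose that the highest coordinate in which two locations differ is $k$. The lower terms differ by at most $4q\tau^{k-1}\le\tau^k$, so the distance lies in $[\tau^k,2q\tau^k]$. Distinct DCs with equal locations have distance in $[1/R,1]$. The size bounds follow for both options.

(a) Whenever job $(i,z)$ is active, move it to the DC of the current line that corresponds to the offer assigned to $i$ in Lemma 6. The service cost is at most $aq^DT_0P=M$. The migration cost is at most $2\eta\tau^Dn_0P^2=2\eta M$.

(b) Fix an online algorithm and consider a slot with line $\lambda$. Call $z\in\lambda$ *regular* if every active job $(i,z)$ is in a DC that belongs to $\lambda$ and for which it is eligible. Let $H$ be the number of DCs of $\lambda$ that host active jobs, and let $Z$ be the number of irregular points.

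The slot costs at least $a(H+Z)$. Indeed, an irregular point has an active job that either pays the access cost $a$ or is eligible at a host DC of another line. Two distinct lines share at most one point, so different points of the second kind use different DCs.

For each point $z$, define a strategy for $G_D$. On a request, simulate its $P$ slots and look at the one whose line contains $z$. Put each job $i$ at the location of $(i,z)$ in that slot. If $z$ is regular, buy the offers of the DCs that host its active jobs. Otherwise, put each active job at some offer containing it instead, and buy those offers.

An irregular step buys at most $n_0$ offers. By the triangle inequality, it adds at most $2\tau^Dn_0$ to the distance traveled. Therefore
$$\begin{aligned}\sum_z\Big(\frac{\mathrm{Serv}_z}{q^D}+\frac{\mathrm{Move}_z}{\tau^D}\Big)&\le\sum_{\text{slots}}\Big(\frac{PH+n_0Z}{T_0q^D}+2Z\Big)+\frac{C_2}{n_0\tau^D}\\&\le\sum_{\text{slots}}\frac{P(H+Z)}{T_0q^D}+\frac{C_2}{n_0\tau^D}\ \le\ \frac{C_1+C_2}{n_0\tau^D}.\end{aligned}$$
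The second inequality uses the choice of $P$, and the third uses the choice of $a$. By (12), the left side has expectation at least $P^2K/2$. This proves (b). □

### 6.4 An Unconditional Online Lower Bound

For a field $\mathbb F$ of order $2^\ell\ge q$, fix a binary basis. Let $\mathcal H(\mathbb F)$ be the family of maps $\mathbb F\to\mathcal Q$, indexed by $(a_1,a_0)\in\mathbb F^2$, that send $\xi$ to the first $g$ bits of $a_1\xi+a_0$. A uniform member takes independent uniform values at any two distinct points.

**Lemma 9.** *Let $m=\lceil D\log g\rceil$. There is a test system that is both complete and sound, with $\rho=2^m$, $c=1$ and $\log\Phi=O(m(g+\log m))$.*

*Proof.* Let $p$ be the least power of two with $p\ge4mq^6$. Put $\mathbb F=\mathbb F_p$ and
$$V=(\mathbb F\setminus\{0\})\times\mathbb F^m\times\mathcal H(\mathbb F).$$
Draw a uniform multilinear polynomial $\varphi^*$ in $m$ variables over $\mathbb F$. Its values on $\{0,1\}^m$ are independent and uniform.

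There is one round for each $z\in\{0,1\}^m$, in a fixed order. That round has one test for each direction $y\in\mathbb F^m$, with an independent uniform seed and the scope
$$\{(\xi,\ z+\xi y,\ h):\ \xi\ne0,\ h\in\mathcal H(\mathbb F)\}.$$
The allowed colorings are $(\xi,\cdot,h)\mapsto h(\varphi(\xi))$, where $\varphi$ is any univariate polynomial of degree at most $m$ with $\varphi(0)=\varphi^*(z)$.

The scopes of a round partition $V$, so (T1) and (T2) hold. The coloring $(\xi,x,h)\mapsto h(\varphi^*(x))$ shows completeness. Since $D\le m\le p$, we have $W=p^{O(1)}$ and $\Phi=p^{O(m)}$.

For soundness, fix $A$, $Y$ and a scope. For every polynomial $\varphi$ of degree at most $m$, define on this scope
$$\psi_\varphi(\xi,\cdot,h)=\mathbf 1[h(\varphi(\xi))\in Y]-|Y|/q.$$
Distinct polynomials agree at no more than $m$ points. Pairwise independence of $h$ therefore gives
$$\operatorname{avg}\psi_\varphi\psi_{\varphi'}\le\frac m{p-1}\le\frac{\varepsilon^2}2\qquad(\varphi\ne\varphi').$$
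Suppose that $k\ge1$ polynomials satisfy $\operatorname{avg}A\psi_\varphi>\varepsilon$. Summing over them and applying Cauchy–Schwarz,
$$k^2\varepsilon^2<\operatorname{avg}\Big(\sum_\varphi\psi_\varphi\Big)^2\le k+\frac{k^2\varepsilon^2}2.$$
Hence $k<2/\varepsilon^2$. The test is biased only if $\varphi^*(z)$ is the constant term of one of these polynomials. Given the earlier rounds, $\varphi^*(z)$ is uniform. So this happens with probability at most $2/(\varepsilon^2p)\le\varepsilon$. □

**Theorem 4.** *The following bounds hold for all randomized online algorithms, with unlimited computation, on on/off instances with $n,R\le N$.*

*(a) Fix $\delta\in(0,1)$. For all large $N$ and $\log N\le\Delta\le2^{(\log N)^{1-\delta}}$, the competitive ratio on metrics of aspect ratio at most $\Delta$ is at least $2^{\Omega(\sqrt{\delta\log\Delta\,\log\log N})}$.*

*(b) For all large $N$, the competitive ratio on subsets of the line of aspect ratio at most $N$ is at least $2^{\Omega(\sqrt{\log N/\log\log N})}$.*

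*Proof.* Apply Lemma 8 to the system of Lemma 9, for which $\tau=2^{m+1}$. Repeat the random input independently many times, with the same jobs and DCs. Each repetition can be served offline at cost $3\eta M$, and it costs any online algorithm at least $KM/2$ in expectation. So the competitive ratio is at least $K/(6\eta)$, whatever the additive term.

(a) Take $g=\lfloor(\log N)^{\delta/2}\rfloor$ and $D=\lfloor\sqrt{\log\Delta/(2\log g)}\rfloor$. Since $\Delta\ge\log N$, we have $D\ge1$. With the first metric of Lemma 8, the aspect ratio is at most
$$\tau^D+1\le2^{D^2\log g+2D+1}\le2^{2D^2\log g}\le\Delta.$$
Also $Dm\le\log\Delta$, so
$$\log\max\{n,R\}=O\big(Dm(g+\log m)\big)=O\big((\log N)^{1-\delta/2}\big).$$
This is at most $\log N$ for large $N$. Finally, $\log K\ge\frac D2\log g=\Omega(\sqrt{\log\Delta\,\log g})$.

(b) Take $g=2^{10}$, so that $q$ is a constant and $m=10D$. For large $D$ we have $\tau\ge4q$, and the line metric is available. The logarithms of $n$, $R$ and the aspect ratio are $O(D^2\log D)$. So we can take $D=\Theta(\sqrt{\log N/\log\log N})$. The competitive ratio is at least $32^D/(12q)$. □

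Together with Theorem 2, part (a) shows that the optimal ratio in its range is $2^{\Theta(\sqrt{\log\Delta\,\log\log N})}$. Part (b) shows that it is $2^{(\log N)^{1/2+o(1)}}$ on the line with aspect ratio at most $N$.

### 6.5 Hardness of the Offline Problem

We use the PCP theorem and parallel repetition [23] in the following form (see [15]). There is a constant $\zeta>0$ with this property. Given a 3-CNF formula of size $s$ and an integer $\ell\ge1$, one can construct in time $s^{O(\ell)}$:

- a bipartite graph with all left degrees $3^\ell$ and all right degrees $5^\ell$;
- a map $\pi_{xy}:[7^\ell]\to\{0,1\}^\ell$ for each edge from a left vertex $x$ to a right vertex $y$.

A labeling satisfies the edge $xy$ if $\pi_{xy}$ maps the label of $x$ to the label of $y$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $2^{-\zeta\ell}$ of them.

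**Theorem 5.** *There is a constant $c_0>0$ such that the following holds. Suppose that on/off instances on the line have a randomized polynomial-time $2^{c_0\sqrt{\log L\,\log\log L}}$-approximation. Then 3-SAT on formulas of size $s$ has a bounded-error randomized algorithm with running time $2^{O(\log^4s)}$.*

*Proof.* For large $s$, take
$$g=\lceil\log s\rceil,\qquad D=\lceil g^2/\log g\rceil,\qquad\rho=g^D.$$
Choose $\ell=O(g)$ with $\ell\ge g$ and $2^{-\zeta\ell}\le\varepsilon^4/8$. Identify $\{0,1\}^\ell$ with a field $\mathbb F$.

The variables are the pairs $(y,h)$ of a right vertex $y$ and $h\in\mathcal H(\mathbb F)$. All rounds are identical. A round has one test for each left vertex $x$ and each seed. Its scope consists of the pairs $(y,h)$ with $y$ adjacent to $x$. Each label $\alpha$ of $x$ gives the allowed coloring $(y,h)\mapsto h(\pi_{xy}(\alpha))$. Conditions (T1) and (T2) hold with $c=5^\ell W$. Moreover, $\log\Phi=O(g^2)$ and $\tau\ge4q$.

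If the formula is satisfiable, take a labeling that satisfies all edges. Color $(y,h)$ by applying $h$ to the label of $y$. This shows that the system is complete.

Now suppose that the formula is unsatisfiable, and fix $A$ and $Y$. For each right vertex $y$, list the labels $\beta$ with
$$\operatorname*{avg}_hA(y,h)\Big(\mathbf 1[h(\beta)\in Y]-\frac{|Y|}q\Big)\ge\frac\varepsilon2.$$
The functions in parentheses are orthogonal for distinct $\beta$ and have norm at most $1$. By Bessel's inequality, each list has at most $4/\varepsilon^2$ labels.

If the tests of $x$ are biased, then some label of $x$ maps into the lists of at least a fraction $\varepsilon/2$ of its neighbors. Give $x$ that label. Give each right vertex with a nonempty list a uniform label from its list. If more than a fraction $\varepsilon$ of the tests were biased, the expected fraction of satisfied edges would exceed
$$\varepsilon\cdot\frac\varepsilon2\cdot\frac{\varepsilon^2}4=\frac{\varepsilon^4}8,$$
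which is impossible. So the system is sound.

Draw the shifts of Lemma 5 and build the line instance of Lemma 8. The shifts are valid with probability at least $0.99$. The construction time and $L$ are both $2^{O(g^4/\log g)}$, so $\sqrt{\log L\,\log\log L}=O(g^2)$.

Once the shifts are fixed, the input sequence is deterministic. Every schedule is therefore an online algorithm in the sense of Lemma 8. Thus $\mathrm{OPT}\le6qM$ if the formula is satisfiable, and $\mathrm{OPT}\ge KM/2$ otherwise. The gap is
$$\frac K{12q}\ge\frac{2^{g^2/2}}{12\cdot2^g}>4\cdot2^{g^2/3}.$$
For small enough $c_0$, the assumed approximation ratio is at most $2^{g^2/3}$. Accept if the algorithm returns a schedule of cost below $KM/2$. By Markov's inequality, the answer is correct with probability at least $0.99\cdot3/4>2/3$. □

## 7 Concluding Remarks

Volume discounts and distance-based migration together force a loss that is larger than every polylogarithm, and for polynomial aspect ratio it is smaller than every polynomial. The lower bounds show that the loss of level-by-level rounding is inherent, up to the constant in the exponent, in the ranges stated above.

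The lower bounds persist if workers may run apart from their parameter server, as in [1]. Give each active job one worker, which incurs the bill (2), and charge migration only for the parameter server. Suppose that communication in a slot costs at least twice the distance between the two. Moving the parameter server to the worker and back is then no more expensive, so separating them gains nothing.

Deep discounts are necessary for these lower bounds. If the marginal price of each tariff in (1) varies by a factor of at most $\kappa$, then ignoring the discounts and running the algorithm of [3] for each job is $O(\kappa\log^2R)$-competitive.

Two questions remain open. One is the optimal online ratio as a function of $N$ alone when $\Delta$ is unbounded. The other is whether Theorem 2 extends to jobs whose workers span several DCs.

## References

[1] X. Li, R. Zhou, L. Jiao, C. Wu, Y. Deng, and Z. Li, "Online placement and scaling of geo-distributed machine learning jobs via volume-discounting brokerage," *IEEE Transactions on Parallel and Distributed Systems*, 2020.

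[2] Z. Li *et al.*, "SkyNomad: On using multi-region spot instances to minimize AI batch job cost," arXiv:2601.06520, 2026.

[3] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee, "Metrical task systems on trees via mirror descent and unfair gluing," in *Proc. of SODA*, 2019.

[4] D. Eisenstat, C. Mathieu, and N. Schabanel, "Facility location in evolving metrics," in *Proc. of ICALP*, 2014.

[5] D. Fotakis, L. Kavouras, and L. Zakynthinou, "Online facility location in evolving metrics," *Algorithms*, vol. 14, no. 3, 2021.

[6] Z. Svitkina and É. Tardos, "Facility location with hierarchical facility costs," *ACM Transactions on Algorithms*, vol. 6, no. 2, 2010.

[7] C. Chekuri and A. Ene, "Submodular cost allocation problem and applications," in *Proc. of ICALP*, 2011.

[8] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *Journal of the ACM*, vol. 49, no. 5, 2002.

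[9] H.-C. An, A. Norouzi-Fard, and O. Svensson, "Dynamic facility location via exponential clocks," in *Proc. of SODA*, 2015.

[10] N. Buchbinder, J. Naor, and R. Schwartz, "Simplex partitioning via exponential clocks and the multiway cut problem," in *Proc. of STOC*, 2013.

[11] S. Bubeck, C. Coester, and Y. Rabani, "The randomized $k$-server conjecture is false!" in *Proc. of STOC*, 2023.

[12] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *Proc. of SODA*, 2014.

[13] N. Buchbinder, A. Gupta, M. Molinaro, and J. Naor, "$k$-servers with a smile: Online algorithms via projections," in *Proc. of SODA*, 2019.

[14] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *Journal of the ACM*, vol. 41, no. 5, 1994.

[15] U. Feige, "A threshold of $\ln n$ for approximating set cover," *Journal of the ACM*, vol. 45, no. 4, 1998.

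[16] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," in *Proc. of STOC*, 2003.

[17] I. Doron-Arad and J. Naor, "A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover," arXiv:2609.12183, 2026.

[18] R. Levin, "An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover," arXiv:2609.20610, 2026.

[19] S. Yekhanin, "Locally decodable codes," *Foundations and Trends in Theoretical Computer Science*, vol. 6, no. 3, 2012.

[20] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures & Algorithms*, vol. 5, no. 2, 1994.

[21] V. Chvátal, "A greedy heuristic for the set-covering problem," *Mathematics of Operations Research*, vol. 4, no. 3, 1979.

[22] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *Journal of Computer and System Sciences*, vol. 69, no. 3, 2004.

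[23] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, no. 3, 1998.
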